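# A Sharp Threshold for the Window Length of State Estimation with Per-Sensor Convex Costs against Sparse Integrity Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-dimensional linear time-invariant system is observed for $T$ consecutive steps by $m$ sensors with $k$ outputs each. A fraction $\beta<1/2$ of the sensors may report arbitrary data. We study estimators that minimize a sum of symmetric convex costs, one for each sensor's record, and ask how large $T$ must be for the attacker's influence to be bounded. For fixed $k$ and $\beta$, the answer changes at an explicit constant $\beta_k$, with $\beta_1\approx0.3064$. If $\beta<\beta_k$, suitably chosen systems need only $T=O(1+n/m)$, the order required without any attack. If $\beta>\beta_k$, every system and every choice of costs needs $T\ge cn$, where $c>0$ depends only on $k$ and $\beta$, and this order is attained. In particular, the lower bound holds however many sensors are deployed. No such bound holds for combinatorial estimators or for time-varying sensors.

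## I. Introduction

Large sensor networks offer two benefits to a control system. The first is speed: one scalar sensor needs $n$ samples to determine an $n$-dimensional state, while $m$ sensors may need only $n/m$ samples each. The second is redundancy: if an adversary captures some sensors, the others can outvote them. This article asks whether an estimator based on convex optimization can provide both.

We use the estimators of Han, Mo and Xie [1], which minimize a sum of convex costs, one per sensor. The class includes least absolute deviations, the geometric median and Huber-type estimators. Those authors gave nearly matching conditions for a given static estimator to be robust, and left dynamical systems for future work. In [2] they proposed stacking the measurements over a finite window, and raised the problem of designing the costs.

*Related Work*: Fawzi et al. [3] showed that $p$ attacked sensors can be corrected exactly when every nonzero state is visible to more than $2p$ sensors within the window; see also [4]. They also introduced convex $\ell_1/\ell_r$ decoders. Mao et al. [5] proved that reconstruction is NP-hard in general, but tractable when the eigenvalues have geometric multiplicity one. Under a related spectral assumption, Li and Mo [6] built a convex estimator with the best possible tolerance in steady state. These works do not determine the window that a convex estimator needs. To our knowledge, the only earlier lower bound valid for all systems and costs is the dimension count $n\le k(m-2p)T$.

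For static problems, thresholds are known for Gaussian measurement matrices. With many scalar measurements, $\ell_1$ decoding tolerates a fraction of about $0.239$ [7]. With long blocks and enough redundancy, a sum of Euclidean norms tolerates any fraction below $1/2$ [8], [9]. Stacking $T$ samples produces long blocks, so one might expect a window of order $1+n/m$ to suffice for every $\beta<1/2$.

We prove that time invariance rules this out. The table gives the order of the shortest possible window, minimized over all systems with the given dimensions, for fixed $k$ and $\beta$.

| Sensors and estimator | $0<\beta<\beta_k$ | $\beta_k<\beta<1/2$ |
|---|---|---|
| Time-invariant, arbitrary estimator | $1+n/m$ | $1+n/m$ |
| Time-varying, per-sensor convex costs | $1+n/m$ | $1+n/m$ |
| Time-invariant, per-sensor convex costs | $1+n/m$ | $\boldsymbol n$ |

The main result is the lower bound in the last entry. It makes no assumption on the spectrum or conditioning of the system, and the costs may be tailored to it. The proof shows that if $n/T$ is large, then on some subspace of large dimension nearly all sensors see almost a single complex exponential. Such a record carries only $2k$ real numbers, however long it is. We find this subspace using Brody's reparametrization [10], a Schur complement reduction [11], and a maximum argument modeled on Ahlfors' lemma [12].

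Section II states the problem. Section III proves the upper and lower bounds, and Section IV concludes. The technical lemmas are proved in the Appendix.

## II. Problem Setup

### A. System Model

Let $\mathcal S\triangleq\{1,\dots,m\}$. For $t=0,\dots,T-1$ and $i\in\mathcal S$, consider
$$x(t+1)=Ax(t),\qquad y_i(t)=G_ix(t)+w_i(t)+a_i(t),\tag{1}$$
where $A\in\mathbb R^{n\times n}$, $G_i\in\mathbb R^{k\times n}$, $w_i$ is noise and $a_i$ is the attack. Stacking the samples of sensor $i$ gives
$$y_i=H_ix(0)+w_i+a_i,\qquad H_i\triangleq[G_i;\,G_iA;\,\dots;\,G_iA^{T-1}].$$
Throughout, $0<\beta<1/2$. The Euclidean norm is written $|\cdot|$ and the imaginary unit $\iota$.

**Definition 1 (Sparse attack).** An attack $a$ is *$\beta$-sparse* if $a_i\ne0$ for at most $\beta m$ sensors.

**Definition 2 (Robustness).** Let $g(y)\subseteq\mathbb R^n$ be the set of estimates that an estimator may return on data $y$. The estimator is *$\beta$-robust* if, for each uncorrupted record $y^0$, the sets $g(y^0+a)$ are nonempty and bounded uniformly over all $\beta$-sparse $a$.

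This is the notion of [1], with ties resolved against the estimator.

### B. A General Estimator

We study
$$g(y)\triangleq\operatorname*{arg\,min}_{\hat x\in\mathbb R^n}\ \sum_{i\in\mathcal S}f_i(y_i-H_i\hat x),\tag{2}$$
where each $f_i:\mathbb R^{kT}\to\mathbb R$ is convex and even, with $f_i(0)=0$. The costs may differ between sensors, depend on the whole system, and couple the samples of one sensor in any way. Thus (2) covers the $\ell_1/\ell_r$ decoders of [3], also after arbitrary linear filtering at each sensor.

Define
$$C_i(u)\triangleq\lim_{s\to\infty}f_i(sH_iu)/s .$$
A set used as a subscript denotes a sum, as in $C_{\mathcal I}\triangleq\sum_{i\in\mathcal I}C_i$.

**Lemma 1 (Han, Mo and Xie).** *If (2) is $\beta$-robust, then $C_{\mathcal S}(u)>0$ for $u\neq0$. If moreover $\beta m\ge1$, then the $C_i$ are finite seminorms and*
$$C_{\mathcal I}(u)\le\tfrac12C_{\mathcal S}(u)\qquad\text{for all }u\text{ and all }|\mathcal I|\le\beta m.\tag{3}$$
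*Conversely, if the $C_i$ are finite and (3) is strict for $u\ne0$, then (2) is $\beta$-robust.*

The first assertion holds because $C_{\mathcal S}(u)=0$ puts the line $\mathbb Ru$ inside $g(0)$. Finiteness is [2, Theorem 2], and the rest is [1, Lemma 2 and Theorems 1–2]. In particular, robustness requires $n\le kmT$.

## III. Window Analysis for a General Estimator

Let $\xi$ be a standard Gaussian vector in $\mathbb R^{2k}$. Define $\tau_k$ and $\beta_k$ by
$$\mathbb E\big[|\xi|\,\mathbf 1\{|\xi|>\tau_k\}\big]=\tfrac12\mathbb E|\xi|,\qquad \beta_k\triangleq\mathbb P(|\xi|>\tau_k).$$
Equivalently, $\tau_k^2$ is the median of $\chi^2_{2k+1}$. This gives $\beta_1\approx0.3064$, $\beta_2\approx0.361$ and $\beta_3\approx0.386$. Since $\operatorname{Var}|\xi|\le1$, we have $0<1/2-\beta_k\le1/\mathbb E|\xi|$, so $\beta_k\to1/2$.

We first state three lemmas, whose proofs are in the Appendix. The first concerns sensors that each see only $2k$ real numbers.

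**Lemma 2.** *For $\beta'>\beta_k$ there are $\gamma\in(0,1/4]$ and an integer $K$, depending only on $k$ and $\beta'$, with the following property. Let $\nu_1,\dots,\nu_m$ be seminorms on a real space of finite dimension at least $K$. Suppose that each kernel has codimension at most $2k$ and that $\nu_{\mathcal S}$ is a norm. Then there are $u\ne0$ and $|\mathcal I|\le\beta'm$ with*
$$\nu_{\mathcal I}(u)\ge(\tfrac12+\gamma)\,\nu_{\mathcal S}(u).$$

The second lemma lets us treat $m$ unrelated costs with no loss depending on $m$. Let $\mathcal P_d$ be the space of complex polynomials of degree at most $d$.

**Lemma 3.** *Let $d\ge D\ge1$. For $i\in\mathcal S$, let $\omega_i:\mathbb C\to(0,\infty)$ be a pointwise supremum of moduli of polynomials in $\mathcal P_D$, with $\inf_\zeta\omega_i(\zeta)^2/(1+|\zeta|^2)^D>0$. For a finitely supported positive measure $\mu$ on $\mathbb C$ with more than $d$ atoms, put*
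$$\begin{aligned}
\kappa(\zeta)&\triangleq\max\{|p(\zeta)|:\ p\in\mathcal P_d,\ \|p\|_{L^2(\mu)}\le1\},\\
\kappa_i(\zeta)&\triangleq\max\{|p(\zeta)|:\ p\in\mathcal P_{d-D},\ \|\omega_ip\|_{L^2(\mu)}\le1\},
\end{aligned}$$
*and $\theta_i\triangleq\omega_i\kappa_i/\kappa>0$. Then $\mu$ can be chosen so that, at every $\zeta\in\mathbb C$, at most $2Dm/d$ indices have $\theta_i(\zeta)<1/2$.*

The third lemma is the central one. A polynomial family that degenerates at many more points than its degree must somewhere be nearly degenerate in many directions.

**Lemma 4.** *Let $0<\epsilon\le1$, and let $X$ be a complex normed space with $1\le K\le\dim X<\infty$. Give $\mathcal P_d$, $d\ge1$, any inner product, and let $\kappa(\zeta)$ be the norm of evaluation at $\zeta$. For a nonempty set $\mathcal L$ of linear maps $X\to\mathcal P_d$ of norm at most one, define*
$$N_\zeta(u)\triangleq\sup_{\ell\in\mathcal L}|(\ell u)(\zeta)|/\kappa(\zeta).$$
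*Assume that*

*(i) the set $\Lambda$ of all $\zeta\in\mathbb C$ for which $N_\zeta$ is not a norm is finite;*

*(ii) for no $\zeta\in\mathbb C$ does $N_\zeta\le\epsilon\|\cdot\|$ hold on a $K$-dimensional subspace.*

*Then $|\Lambda|\le C(K,\epsilon)\,d$, where $C(K,\epsilon)$ depends only on $K$ and $\epsilon$.*

We now show which windows can be achieved.

**Theorem 1 (Sufficient window).** *Fix $k$ and $\beta<1/2$.*

*(i) If $\beta<\beta_k$, then for all $n,m$ some system (1) admits a $\beta$-robust estimator (2) with $T\le3+C(k,\beta)\,n/m$.*

*(ii) For all $n,m$ some system (1) admits a $\beta$-robust estimator (2) with $T=n$.*

*Proof.* For (ii), let $A$ be a cyclic shift, let every sensor read the first coordinate, and take $f_i=|\cdot|$. All $C_i$ equal the same norm, so Lemma 1 applies.

For (i), we first use a net argument as in [7]. We claim that for small $c=c(k,\beta)>0$ and $r=\max(1,\lfloor cm\rfloor)$, there are $B_i\in\mathbb C^{k\times r}$ with
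$$\sum_{i\in\mathcal I}|B_iv|<\sum_{i\notin\mathcal I}|B_iv|\qquad(v\ne0,\ |\mathcal I|\le\beta m).\tag{4}$$
If $r=1$, identical nonzero matrices suffice. Otherwise, let the real and imaginary parts of all entries be independent standard Gaussians. Choose $\tau>\tau_k$ with $\mathbb P(|\xi|>\tau)=\beta$, and put
$$\psi(s)=s-2(s-\tau)_+-2\beta\tau,\qquad \Psi(v)=\frac1m\sum_i\psi(|B_iv|).$$
The right side of (4) minus the left side is at least $m\Psi(v)$. The function $\psi$ is 1-Lipschitz, and
$$b\triangleq\mathbb E\psi(|\xi|)=\mathbb E|\xi|-2\,\mathbb E\big[|\xi|\mathbf 1\{|\xi|>\tau\}\big]>0 .$$
For a fixed unit vector $v$, Gaussian concentration gives $\mathbb P(\Psi(v)\le b/2)\le e^{-mb^2/8}$.

The stacked matrix has expected norm at most $4\sqrt{km}$, so $\Psi$ is $8\sqrt k$-Lipschitz with probability at least $1/2$. The unit sphere has a $b/(16\sqrt k)$-net of size at most $(1+32\sqrt k/b)^{2r}$. Since $2\le r\le cm$, the union bound over this net is below $1/2$ when $c$ is small. Hence some realization has $\Psi>0$ on the whole sphere, which proves (4).

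Now split the state into $L=\lceil\lfloor n/2\rfloor/r\rceil$ complex vectors $v_1,\dots,v_L$ of length at most $r$, and a real scalar $v_0$ if $n$ is odd. Pad short vectors with zeros. Put $T=2L+1\le3+n/r$. Let $A$ fix $v_0$ and multiply $v_l$ by $e^{2\pi\iota l/T}$. Let sensor $i$ output
$$(v_0,0,\dots,0)^\top+\operatorname{Re}\sum_{l=1}^LB_iv_l,$$
and use the cost
$$f_i(y)=\sum_{l=0}^L\Big|\sum_{t=0}^{T-1}e^{-2\pi\iota lt/T}y(t)\Big| .$$
Then $C_i=T|v_0|+\frac T2\sum_{l\ge1}|B_iv_l|$. By (4) and Lemma 1 the estimator is robust. Finally, $r\ge cm/2$. ∎

**Remark 1.** The first two rows of the table are essentially known [3], [8], [9]. Both can be verified directly for every $\beta<1/2$, with scalar sensors.

For time-varying sensors, choose $k'$ with $\beta_{k'}>\beta$ and take $B_i\in\mathbb C^{k'\times r}$ from (4). Let $A=I$, and let sensor $i$ report the real coordinates of $v_0,B_iv_1,\dots,B_iv_L$ one at a time. The sum of the block norms is a robust cost, and $T=O(1+n/m)$.

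For arbitrary estimators, take $T=\lceil n/((1-2\beta)m)\rceil$, $A=\operatorname{diag}(1,\dots,n)$ and $G_i=(1,\dots,1)A^{(i-1)T}$. A nonzero function $s\mapsto\sum_ju_jj^s$ has at most $n-1$ real zeros. Hence any $m-2p$ sensors determine the state, where $p=\lfloor\beta m\rfloor$. Minimize the $(p+1)$-th largest residual norm. Comparison with $\hat x=0$ shows that $m-2p$ honest sensors have $|H_i\hat x|\le2\max_j|y_j^0|$, so this estimator is robust.

We next prove the main result.

**Theorem 2 (Necessary window).** *Let $\beta_k<\beta<1/2$. There is $c=c(k,\beta)>0$ such that, for all $n,m,T$ and every system (1), the existence of a $\beta$-robust estimator (2) implies*
$$T\ge cn .$$

*Proof.* Fix $\beta'\in(\beta_k,\beta)$, take $\gamma$ and $K$ from Lemma 2, and put
$$\epsilon=\frac{\gamma}{10(k+1)^2},\qquad D=kT,\qquad d=\Big\lceil\frac{2D}{\beta-\beta'}\Big\rceil .$$
If $n<K$ or $\beta m<1$, the result follows from $T\ge1$ and $n\le kmT$. In the remaining case we prove $n\le C(K,\epsilon)d$, which suffices because $d=O(T)$.

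*Step 1: complexification and perturbation.* Since $C_i$ vanishes on $\ker H_i$, there is a seminorm $|\cdot|_i$ on $\mathbb R^{kT}$ with $C_i(u)=|H_iu|_i$. For $y\in\mathbb C^{k(T+1)}$, let $y'$ consist of its first $T$ samples. For $\eta>0$, define the complex norm
$$\|y\|_i=\frac1{2\pi}\int_0^{2\pi}\big|\operatorname{Re}(e^{\iota\vartheta}y')\big|_i\,d\vartheta+\eta|y| .$$
Choose a complex matrix $\tilde A$ near $A$ with $n$ distinct eigenvalues. On $X=\mathbb C^n$, put
$$\tilde H_i=[G_i;\,G_i\tilde A;\,\dots;\,G_i\tilde A^{T}],\qquad\tilde C_i(u)=\|\tilde H_iu\|_i,\qquad\|u\|=\tilde C_{\mathcal S}(u).$$

For $\eta=0$ and $\tilde A=A$, the function $\tilde C_{\mathcal S}$ is a norm, and (3) holds for the $\tilde C_i$ by averaging. By compactness of the unit sphere, a sufficiently small perturbation therefore satisfies
$$\tilde C_{\mathcal I}(u)\le(\tfrac12+\tfrac\gamma2)\|u\|\qquad(u\in X,\ |\mathcal I|\le\beta m).\tag{5}$$
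We also take it small enough that the first $T$ samples of all sensors still determine $u$.

*Step 2: distance from a single exponential.* Let
$$E(\zeta)=\{(v,\zeta v,\dots,\zeta^Tv):v\in\mathbb C^k\}.$$
Let $e_1(\zeta),\dots,e_k(\zeta)$ be its basis obtained from the standard basis of $\mathbb C^k$. Write $\Delta_i(u,\zeta)$ for the distance from $\tilde H_iu$ to $E(\zeta)$ in $\|\cdot\|_i$. Define
$$\operatorname{vol}_i(y_1,\dots,y_s)=\max\big|\det[q_j(y_l)]_{j,l\le s}\big|,$$
where the functionals $q_j$ range over the dual unit ball of $\|\cdot\|_i$.

The function $\omega_i(\zeta)=\operatorname{vol}_i(e_1(\zeta),\dots,e_k(\zeta))$ is a supremum of moduli of polynomials in $\mathcal P_D$. Using the coordinates of the first or last sample as functionals shows that it is at least a positive multiple of $\max(1,|\zeta|^D)$. Thus Lemma 3 applies, and we fix its measure $\mu$. Moreover,
$$\omega_i\Delta_i\le\operatorname{vol}_i(\tilde H_iu,e_1,\dots,e_k)\le(k+1)\,\omega_i\Delta_i .\tag{6}$$
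For the first inequality, choose one functional that annihilates $E(\zeta)$ and attains the distance. For the second, subtract a nearest point of $E(\zeta)$ from the first column and expand along that column.

Let $\mathcal L$ consist of all maps
$$(\ell u)(\zeta)=\frac1{k+1}\sum_{i\in\mathcal S}p_i(\zeta)\det\big[q_{ij}(\tilde H_iu),\,q_{ij}(e_1(\zeta)),\dots,q_{ij}(e_k(\zeta))\big]_{j=0}^k,$$
where $p_i\in\mathcal P_{d-D}$, $\|\omega_ip_i\|_{L^2(\mu)}\le1$, and each $q_{ij}$ lies in the dual unit ball of $\|\cdot\|_i$. Then $\ell u\in\mathcal P_d$. By (6), $|\ell u|\le\sum_i\omega_i|p_i|\,\tilde C_i(u)$ pointwise, so $\|\ell u\|_{L^2(\mu)}\le\|u\|$.

At a given $\zeta$, the summands can be maximized separately and their phases aligned. Hence the seminorms of Lemma 4 satisfy
$$\frac1{k+1}\sum_i\theta_i(\zeta)\Delta_i(u,\zeta)\le N_\zeta(u)\le\sum_i\theta_i(\zeta)\Delta_i(u,\zeta).\tag{7}$$
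In particular, $N_\zeta(u)=0$ exactly when $G_i\tilde A^t(\tilde A-\zeta I)u=0$ for all $i$ and all $t<T$. By Step 1, this means $\tilde Au=\zeta u$. Therefore $\Lambda$ is the spectrum of $\tilde A$, and $|\Lambda|=n$.

*Step 3: the attack set.* Suppose $n>C(K,\epsilon)d$. Lemma 4 gives a point $\zeta$ and a $K$-dimensional subspace $V$ on which $N_\zeta\le\epsilon\|\cdot\|$. Let $\mathcal J=\{i:\theta_i(\zeta)<1/2\}$. By Lemma 3, $|\mathcal J|\le(\beta-\beta')m$.

Auerbach's lemma and the Hahn–Banach theorem give a projection $\Pi_i$ onto $E(\zeta)$ with norm at most $k$ for $\|\cdot\|_i$. On $V$, put $\nu_i(u)=\|\Pi_i\tilde H_iu\|_i$ for $i\notin\mathcal J$, and $\nu_i=0$ for $i\in\mathcal J$. By (7), every $u\in V$ satisfies
$$\sum_{i\notin\mathcal J}|\tilde C_i(u)-\nu_i(u)|\le(k+1)\sum_{i\notin\mathcal J}\Delta_i(u,\zeta)\le2(k+1)^2\epsilon\|u\|=\tfrac\gamma5\|u\|.\tag{8}$$
Together with (5) applied to $\mathcal J$, this shows that $\nu_{\mathcal S}$ is a norm on $V$. Each $\nu_i$ has a kernel of real codimension at most $2k$.

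Take $u$ and $\mathcal I$ from Lemma 2. Using (8) twice,
$$\begin{aligned}
\tilde C_{\mathcal I\cup\mathcal J}(u)&\ge\tilde C_{\mathcal J}(u)+(\tfrac12+\gamma)\nu_{\mathcal S}(u)-\tfrac\gamma5\|u\|\\
&\ge\tilde C_{\mathcal J}(u)+(\tfrac12+\gamma)\tilde C_{\mathcal S\setminus\mathcal J}(u)-\tfrac{2\gamma}5\|u\|\ \ge\ (\tfrac12+\tfrac{3\gamma}5)\|u\|.
\end{aligned}$$
Since $|\mathcal I\cup\mathcal J|\le\beta m$, this contradicts (5). ∎

**Remark 2.** The necessary part of Lemma 1 uses robustness only at $y^0=0$. Theorem 2 therefore also applies to any estimator (2) that recovers the state exactly from noiseless data under every $\beta$-sparse attack.

**Remark 3.** Nonconvex costs do not avoid the bound if every stationary point must be a robust estimate. Let the $f_i$ be even and continuously differentiable. Suppose that for $y^0=0$ and all $\beta$-sparse attacks, all stationary points of the objective in (2) lie in an open ball $\mathcal B$ centered at $0$. Put $\mathcal K_i=H_i^\top\nabla f_i(\mathbb R^{kT})$.

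For $|\mathcal I|\le\beta m$, the odd map $u\mapsto\sum_{i\notin\mathcal I}H_i^\top\nabla f_i(H_iu)$ takes no value in $\sum_{i\in\mathcal I}\mathcal K_i$ on $\partial\mathcal B$. Otherwise the attacker could create a stationary point there. This set is connected and contains $0$, so by Borsuk's theorem the image of $\mathcal B$ contains a neighborhood of it.

Taking $\mathcal I=\emptyset$ gives $n\le kmT$. If $\beta m\ge1$, it also follows that each $\mathcal K_i$ is bounded and that $\sum_{i\in\mathcal I}\mathcal K_i\subseteq\sum_{i\notin\mathcal I}\mathcal K_i$. The support functions of the $\mathcal K_i$ are then seminorms that vanish on $\ker H_i$, sum to a norm, and satisfy (3). The proof of Theorem 2 uses nothing else.

## IV. Concluding Remarks

For time-invariant systems and per-sensor convex costs, the shortest possible window has order $1+n/m$ when $\beta<\beta_k$ and order $n$ when $\beta_k<\beta<1/2$. With scalar sensors and a fixed attack fraction above $\beta_1\approx0.3064$, an arbitrarily large network thus needs a window of the same order as a single trusted sensor.

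The constant in Theorem 2 is small, and we have not optimized it. The case $\beta=\beta_k$ remains open. The theorem does not cover costs that couple different sensors, and it is not a lower bound for all efficient algorithms. Remark 1 shows that a designer who can vary the sensors in time can avoid the threshold.

## V. Appendix

### Proof of Lemma 2

For a subspace $W$, let $r(W)$ be the average over $i$ of the codimension of $W\cap\ker\nu_i$ in $W$. The whole space satisfies $r(W)\le(2k/K)\dim W$. Choose a nonzero $W$ of least dimension with this property, and put $\rho=r(W)/\dim W\le2k/K$. Every proper nonzero subspace $W'\subset W$ has $r(W')>\rho\dim W'$.

Under these strict inequalities, the scaling theorem for simple Brascamp–Lieb data [13] gives an inner product on $W$ such that
$$\frac1m\sum_iP_i=\rho I,$$
where $P_i$ is the orthogonal projection of $W$ onto the complement of $W\cap\ker\nu_i$. Some $P_i$ is nonzero, so $\rho\ge1/m$.

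Let $U$ be standard Gaussian in $W$. Form a standard Gaussian vector $\xi_i\in\mathbb R^{2k}$ from orthonormal coordinates of $P_iU$, adding fresh independent coordinates if needed. Choose $0<\tau'<\tau<\tau_k$ with $\mathbb P(|\xi|>\tau')<\beta'$, and define $\gamma\in(0,1/4]$ by
$$\mathbb E\big[|\xi|\mathbf 1\{|\xi|>\tau\}\big]=(\tfrac12+2\gamma)\,\mathbb E|\xi| .$$
Put $\mathcal I=\{i:|\xi_i|>\tau\}$. Each $\nu_i(U)$ is a homogeneous function of $\xi_i$ of degree one. Since the length and direction of $\xi_i$ are independent,
$$\mathbb E\,\nu_{\mathcal I}(U)=(\tfrac12+2\gamma)\,\mathbb E\,\nu_{\mathcal S}(U).$$

Let $\psi$ equal $0$ below $\tau'$, equal $1$ above $\tau$, and be linear in between. The average $m^{-1}\sum_i\psi(|\xi_i|)$ dominates $|\mathcal I|/m$, and its mean is at most $\mathbb P(|\xi|>\tau')<\beta'$. By Cauchy–Schwarz, it is $\sqrt\rho/(\tau-\tau')$-Lipschitz in the underlying Gaussian variables. The Poincaré and Chebyshev inequalities show that the event $\mathcal E=\{|\mathcal I|>\beta'm\}$ has probability $O(1/K)$, with a constant depending only on $k$ and $\beta'$.

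Every seminorm of a Gaussian vector satisfies $\mathbb E\nu^2\le4(\mathbb E\nu)^2$. Therefore, for large $K$,
$$\mathbb E\big[\nu_{\mathcal I}(U)\mathbf 1_{\mathcal E^c}\big]\ge\Big(\tfrac12+2\gamma-2\sqrt{\mathbb P(\mathcal E)}\Big)\mathbb E\,\nu_{\mathcal S}(U)>(\tfrac12+\gamma)\,\mathbb E\,\nu_{\mathcal S}(U).$$
Some outcome thus gives the required $u$ and $\mathcal I$. ∎

### Proof of Lemma 3

We use a variational argument in the spirit of Kiefer and Wolfowitz [14]. If $p$ is admissible for $\kappa_i$ and $q\in\mathcal P_D$ satisfies $|q|\le\omega_i$, then $pq$ is admissible for $\kappa$. Hence $\theta_i\le1$.

Put $s=d-D$. Let $\Gamma(\mu)$ be the Gram determinant of $1,\dots,\zeta^d$ in $L^2(\mu)$, and let $\Gamma_i(\mu)$ be that of $1,\dots,\zeta^s$ in $L^2(\omega_i^2\mu)$. We first show that
$$J(\mu)=\frac{\log\Gamma(\mu)}{d+1}-\frac1m\sum_i\frac{\log\Gamma_i(\mu)}{s+1}$$
is bounded above. By Carathéodory's theorem we may assume that $\mu$ has at most $R=R(m,d)$ atoms, without changing any Gram matrix. For a set $S$ of atoms, put
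$$b(S)=\prod_{\{z,z'\}\subseteq S}\frac{|z-z'|^2}{(1+|z|^2)(1+|z'|^2)}\ \prod_{z\in S}(1+|z|^2)^d\mu(\{z\}),$$
where the first product is over pairs of distinct points. The Cauchy–Binet and Vandermonde formulas give
$$\Gamma(\mu)\le2^R\max_{|S|=d+1}b(S),\qquad\Gamma_i(\mu)\ge c_0\max_{|S'|=s+1}b(S'),$$
with $c_0>0$ independent of $\mu$.

Let $|S|=d+1$. A uniformly random $(s+1)$-subset $S'$ contains each point with probability $(s+1)/(d+1)$, and each pair with smaller probability. All pair factors are at most one. The geometric mean of $b(S')$ is therefore at least $b(S)^{(s+1)/(d+1)}$, and $J$ is bounded above.

Choose $\mu$ with $J(\mu)\ge\sup J-\eta$. For any $\zeta$, adding mass $\kappa(\zeta)^{-2}$ at $\zeta$ is a rank-one update of each Gram matrix. It multiplies $\Gamma$ by $2$ and $\Gamma_i$ by $1+\theta_i(\zeta)^2$, and it increases $J$ by at most $\eta$. For small $\eta>0$, independent of $\zeta$, this gives
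$$\frac1m\sum_i\log\frac2{1+\theta_i(\zeta)^2}\le\frac{D\log2}{d+1}+(s+1)\eta\le\frac{D\log2}d .$$
Every term on the left is nonnegative. A term with $\theta_i(\zeta)<1/2$ exceeds $\log(8/5)>\frac12\log2$, which proves the lemma. ∎

### Proof of Lemma 4

Let the components of $F:\mathbb C\to\mathbb C^{d+1}$ be an orthonormal basis of $\mathcal P_d$, so that $|F|=\kappa>0$. Let $\mathbb D$ be the open unit disk.

*Step 1: removing $O(d)$ points makes $F$ vary slowly.* We construct a set $\mathcal Z\subset\mathbb C$ with $2\le|\mathcal Z|\le C_0d$, where $C_0$ is absolute, that has the following property. For every holomorphic $\phi:\mathbb D\to\mathbb C\setminus\mathcal Z$ and $|z|\le1/12$,
$$F(\phi(z))\text{ is a scalar multiple of }F_0+\eta(z),\tag{9}$$
where $|F_0|=1$ and $\eta$ is holomorphic, with $\eta(0)=0$ and $|\eta|\le1$.

Measure the distance between nonzero vectors by the angle between the complex lines they span. In this Fubini–Study metric, a holomorphic curve $Q$ has speed $Q^\#=|Q\wedge Q'|/|Q|^2$. Since $F$ has degree $d$ and no zeros, the area formula for rational curves gives
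$$\int_{\mathbb C}(F^\#)^2=\pi d .$$

Call a holomorphic map $\phi:\mathbb D\to\mathbb C$ *normalized* if $F\circ\phi$ has speed $1$ at $0$ and speed at most $2$ everywhere. For $|z|\le1/3$, such a curve stays within distance $2/3<\pi/4$ of its starting point. It thus has the form (9) there, with $\eta\perp F_0$ and $|\eta'(0)|=1$. Cauchy's estimates, which do not depend on the dimension, give an absolute $r_0\in(0,1/3)$ such that on $|z|\le r_0$:

- $\eta$, and hence $\phi$, is injective;
- the speed of $F\circ\phi$ is at least $1/2$;
- the distance from $F(\phi(z))$ to $F(\phi(0))$ is at least $|z|/2$.

Call $\phi(\{|z|<r_0/13\})$ the *core* of $\phi$. Each core contributes at least $\pi(r_0/26)^2$ to the area integral. Take a maximal family of normalized maps with disjoint cores; it has at most $(26/r_0)^2d$ members. Let $\mathcal Z$ consist of their values at $0$, together with two arbitrary points.

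The image of every normalized $\phi$ meets $\mathcal Z$. Indeed, its core meets the core $\mathcal U$ of some member of the family. Then $F(\mathcal U)$ lies within distance $6r_0/13<r_0/2$ of $F(\phi(0))$. The connected set $\mathcal U$ therefore misses $\phi(\{|z|=r_0\})$, which contains the boundary of $\phi(\{|z|<r_0\})$. So $\mathcal U$ lies in the image of $\phi$.

Now let $\phi$ avoid $\mathcal Z$, and let $v$ be the speed of $F\circ\phi$. Suppose $v(0)\ge4$. Following Brody [10], let $z_0$ maximize $(1/2-|z|)v(z)$ on $|z|\le1/2$. Then $1/v(z_0)\le(1/2-|z_0|)/2$, and $z\mapsto\phi(z_0+z/v(z_0))$ is normalized. This is impossible, so $v(0)<4$. Applying this to disks of radius $1/2$ gives $v<8$ on $|z|\le1/2$. Since $8/12<\pi/4$, (9) follows.

*Step 2: a local reduction to $K\times K$ matrices.* Define
$$\sigma_j(\zeta)=\inf_{\dim V=j}\ \max_{u\in V,\,\|u\|=1}N_\zeta(u),\qquad\Sigma(\zeta)=\prod_{j=1}^K\sigma_j(\zeta).$$
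All $\sigma_j$ are at most one, and $\Sigma>0$ outside $\Lambda$. For $\lambda\in\Lambda$, testing on a vector in the kernel of $N_\lambda$ gives
$$\Sigma(\zeta)\le\sigma_1(\zeta)\le|F(\zeta)-F(\lambda)|/|F(\zeta)|.\tag{10}$$

Put $\delta=2^{-K}\epsilon$ and $r=\delta/48$. Let $\phi:\mathbb D\to\mathbb C\setminus\mathcal Z$ be holomorphic, with $\zeta_0=\phi(0)\notin\Lambda$. We will construct a function $h$, holomorphic near $|z|\le r$, such that
$$|h(z)|\le B\,\Sigma(\phi(z))\quad(|z|\le r),\qquad|h(0)|\ge\Sigma(\zeta_0)/B.\tag{11}$$
Here $B$, and all constants implied by $\lesssim$ below, depend only on $K$ and $\epsilon$.

Let $Z=\ell_\infty(\mathcal L)$. Define $M(z):X\to Z$ by pairing the coefficient vector of each $\ell u$ bilinearly with $F_0+\eta(z)$, and write $M(z)=\sum_jM_jz^j$. By (9), Cauchy's estimates and the Schwarz lemma,
$$\|M_0u\|=N_{\zeta_0}(u),\quad\|M(z)u\|\le2N_{\phi(z)}(u),\quad\|M_j\|\le12^j,\quad\|M(z)-M_0\|\le12|z| .$$

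There is a subspace $Y$ of codimension $K$ on which $N_{\zeta_0}\ge\delta\|\cdot\|$. Otherwise we could successively choose unit vectors $u_1,\dots,u_K$ with $N_{\zeta_0}(u_j)<\delta$, each annihilated by chosen norming functionals of its predecessors. Applying these functionals in order to $u=\sum_jc_ju_j$ gives $|c_j|\le2^{j-1}\|u\|$. Then $N_{\zeta_0}\le\epsilon\|\cdot\|$ on their $K$-dimensional span, contrary to (ii).

Lift an Auerbach basis of $X/Y$ to unit vectors $v_1,\dots,v_K$. Let $\alpha:X\to\mathbb C^K$ be the corresponding coordinate map, so that $\ker\alpha=Y$ and $|\alpha(u)|\lesssim\|u\|$. The lower bound on $Y$, applied to $u-\sum_b\alpha_b(u)v_b$, gives for $|z|\le r$
$$\delta\|u\|\le\|M_0u\|+2\sum_b|\alpha_b(u)|\le2N_{\phi(z)}(u)+\tfrac\delta4\|u\|+2\sum_b|\alpha_b(u)| .$$
Hence
$$\|u\|\lesssim N_{\phi(z)}(u)+|\alpha(u)|.\tag{12}$$

Next let $\bar N(u)=\min_{y\in Y}N_{\zeta_0}(u+y)$, which is a norm on $X/Y$. Auerbach's lemma and the Hahn–Banach theorem give $\psi_{1,0},\dots,\psi_{K,0}\in Z^*$, of norm at most one, that annihilate $M_0Y$ and satisfy
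$$\bar N(u)\le\sum_b|\psi_{b,0}M_0u| .$$
For $j\ge1$, use Hahn–Banach again to choose $\psi_{b,j}\in Z^*$ with
$$\psi_{b,j}M_0=-\sum_{l<j}\psi_{b,l}M_{j-l}\ \text{ on }Y,\qquad\|\psi_{b,j}\|\le\frac1\delta\sum_{l<j}12^{j-l}\|\psi_{b,l}\| .$$
By induction, $\|\psi_{b,j}\|\le12^j(1+1/\delta)^j\le(24/\delta)^j$. So $\psi_b(z)=\sum_j\psi_{b,j}z^j$ converges for $|z|<2r$ and has norm at most $2$ for $|z|\le r$.

By construction, $\psi_b(z)M(z)$ vanishes on $Y$. There is therefore a holomorphic $K\times K$ matrix $\Omega(z)$ with $(\psi_b(z)M(z)u)_b=\Omega(z)\alpha(u)$. It satisfies
$$|\Omega(z)\alpha(u)|\lesssim N_{\phi(z)}(u),\qquad\bar N(u)\lesssim|\Omega(0)\alpha(u)|.\tag{13}$$
Let $s_1(z)\le\dots\le s_K(z)$ be its singular values. Taking $u=v_b$ in (13) shows that $s_K\lesssim1$.

Suppose $N_{\phi(z)}\le\sigma\|\cdot\|$ on a $j$-dimensional subspace $V$. If $\sigma$ is below a small constant, (12) gives $\|u\|\lesssim|\alpha(u)|$ on $V$. Then $\alpha(V)$ has dimension $j$, and (13) gives $s_j(z)\lesssim\sigma$. For larger $\sigma$ this bound follows from $s_K\lesssim1$. Thus $s_j(z)\lesssim\sigma_j(\phi(z))$.

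Conversely, lift the right singular vectors of $\Omega(0)$ through $\alpha$ to vectors $u_l$ with $N_{\zeta_0}(u_l)=\bar N(u_l)\lesssim s_l(0)$. For $u=\sum_{l\le j}c_lu_l$,
$$N_{\zeta_0}(u)\lesssim s_j(0)|c|=s_j(0)|\alpha(u)|\lesssim s_j(0)\|u\| .$$
Thus $\sigma_j(\zeta_0)\lesssim s_j(0)$. It follows that $h=\det\Omega$ satisfies (11).

*Step 3: the maximum principle.* Since $|\mathcal Z|\ge2$, the domain $\mathbb C\setminus\mathcal Z$ is hyperbolic. Let $\varrho$ be its hyperbolic density, so that every universal covering $\phi:\mathbb D\to\mathbb C\setminus\mathcal Z$ satisfies
$$\varrho(\phi(z))\,|\phi'(z)|=\frac1{1-|z|^2}.$$
The Schwarz lemma gives $\varrho(\zeta)\le1/\operatorname{dist}(\zeta,\mathcal Z)$.

Choose an integer $L=L(K,\epsilon)\ge1$ with $2B^2(1-r^2)^L<1$, and suppose that $|\Lambda|\ge L|\mathcal Z|$. Let $P$ and $Q$ be the monic polynomials with simple zeros at $\mathcal Z$ and $\Lambda$, respectively. On $\mathbb C\setminus(\mathcal Z\cup\Lambda)$, consider the positive function
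$$\Theta=\frac{\Sigma}{|Q|}\,\big(\varrho|P|\big)^L .$$
It is bounded on bounded sets, by (10) and the bound on $\varrho$. It is bounded near infinity because $\deg Q\ge L\deg P$. Let $\Theta^*$ be its supremum.

Choose $\zeta_0$ with $\Theta(\zeta_0)\ge\Theta^*/2$, a universal covering with $\phi(0)=\zeta_0$, and $h$ as in (11). Put
$$\tilde h=\frac h{Q\circ\phi}\Big(\frac{P\circ\phi}{\phi'}\Big)^L .$$
On $|z|\le r$, outside the finitely many zeros of $Q\circ\phi$, (11) gives
$$|\tilde h(z)|\le B\,\Theta^*(1-|z|^2)^L .$$
Those singularities are therefore removable, and the maximum principle yields
$$\frac{\Theta^*}{2B}\le|\tilde h(0)|\le B\,\Theta^*(1-r^2)^L .$$
This contradicts the choice of $L$. Hence $|\Lambda|<L|\mathcal Z|\le LC_0d$. ∎
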